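# A short proof of a corrected clean-subset theorem for least trimmed functional scores

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Theorem 3 of Ren, Chen & Zou (2017) states that the least trimmed functional scores criterion favours subsets without outliers, and that its minimizer cannot retain a growing number of them. We show that the theorem is false as printed and give a short proof of a corrected version. We assume Gaussian errors, a fixed number of components, projected shifts bounded away from zero and a limiting outlier fraction below one half. With known eigenpairs, exchanging the $m$ outliers of a fixed subset for clean observations lowers its within-subset sum of squares, except with probability exponentially small in $m$. With estimated eigenpairs, the exceptional probability tends to zero under the original rate condition and an additional bound on the outlying means. In both settings we bound the number of outliers in the optimal subset. For known eigenpairs and bounded shifts, this number is asymptotically at least a fixed fraction of all the outliers.

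*Some key words:* Counterexample; Functional principal component analysis; Helmert contrast; Least trimmed squares; Outlier detection.

## 1. INTRODUCTION

Many outlier detection rules begin by fitting a model to about half of the sample, so it matters which observations enter that half. Ren et al. (2017) studied this question for independent curves

$$
X_i(t)=\begin{cases}\mu_i(t)+\varepsilon_i(t), & i\in\mathcal O_N,\\ \mu_0(t)+\varepsilon_i(t), & i\notin\mathcal O_N,\end{cases}\qquad (i=1,\ldots,N),
$$

where the errors are Gaussian and $\mathcal O_N$ is a non-random set of $n$ outliers, with $n/N\to\rho<1/2$. We call the other observations clean. For a subset $H$ of size $h=[N/2]+1$, let $D_i(H)$ be the squared distance from $X_i$ to the mean of $H$, measured in $d$ standardized principal component scores. Their subset $H_{\rm LTFS}$ minimizes $Q(H)$, the sum of the $h$ smallest of $D_1(H),\ldots,D_N(H)$.

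Their main result, Theorem 3, makes three claims under Conditions A1 and A3, which are recalled in the Appendix. Let $H$ contain $m_N$ outliers.

(a) With the true eigenpairs, some clean subset $H'$ satisfies $\mathrm{pr}\{Q(H')>Q(H)\}\le\exp(-Cm_N)$.

(b) With estimates satisfying Condition A2, $\mathrm{pr}\{Q(H')<Q(H)\}\to1$ as $m_N,N\to\infty$.

(c) If Condition A4 also holds, $\mathrm{pr}(H_{\rm LTFS}\text{ includes }m_N\text{ outliers})\to0$ as $m_N,N\to\infty$.

The original proof is in a supplement that we have not seen, and we know of no other. Xu et al. (2026) extended the accompanying breakdown and descent theorems to interval-valued curves, but gave no counterpart of (a)–(c). For the least trimmed squares estimator of Rousseeuw (1984), Xiong (2014) proved a separation property of the criterion in regression. Berenguer-Rico et al. (2023) developed asymptotic theory when the outliers lie outside the range of the good observations, a separation that bounded Gaussian shifts do not provide. Cuesta-Albertos et al. (1997) studied the geometry of optimally trimmed regions.

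The goal of this paper is to prove what is true in (a)–(c) by an elementary argument. All three claims are false as printed, so we prove a corrected statement and justify the changes by counterexamples. The proof has two ingredients. First, Helmert contrasts cancel the part shared by two subsets and leave two chi-squared variables to compare. Second, the triangle inequality confines the optimal subset to a fixed ball. The proof needs no distribution theory for order statistics, no union bound over subsets and no use of Condition A4.

## 2. METHODS AND PROPERTIES

### 2·1. *Two forms of the criterion*

Throughout, $d$ is fixed and $N$ is large enough that $n<N/2$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $|\cdot|$ for the Euclidean norm. Let $(\hat\lambda_k,\hat v_k)$ be the eigenpairs used by the procedure and $(\lambda_k,v_k)$ their limits, with $\lambda_1\ge\cdots\ge\lambda_d>0$. Define

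$$
\hat Z_i=\big(\hat\lambda_k^{-1/2}\langle X_i-\mu_0,\hat v_k\rangle\big)_{k\le d},\qquad
Z_i=\big(\lambda_k^{-1/2}\langle X_i-\mu_0,v_k\rangle\big)_{k\le d}=a_i+g_i,
$$

where $a_i=E(Z_i)$ and the $g_i$ are independent $N(0,\Sigma)$ vectors. Put $\tau=\mathrm{tr}(\Sigma)$. Clean observations have $a_i=0$, while Condition A3 gives $|a_i|^2\ge\ell=\delta_L/\lambda_1$ for outliers.

In the *known case*, the procedure uses the true eigenpairs of the error covariance, so $\hat Z_i=Z_i$, $\Sigma=I_d$ and $\tau=d$. In the *estimated case*, we assume Condition A2 and the additional Condition A5, namely $\max_{i\in\mathcal O_N}\|\mu_i-\mu_0\|=o(\zeta_N^{1/2})$, where $\zeta_N^{-1/2}$ is the rate of estimation.

If $u_H$ is the average of the $\hat Z_i$ over $H$, then $D_i(H)=|\hat Z_i-u_H|^2$. The within-subset sum of squares is

$$
W(H)=\sum_{i\in H}D_i(H).
$$

Let $H^+$ index $h$ points nearest to $u_H$. This is the concentration step of Rousseeuw & Van Driessen (2006), and

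$$
W(H)\ge Q(H)=W(H^+)+h|u_{H^+}-u_H|^2. \tag{1}
$$

Hence $Q$ and $W$ have the same minimum. Every minimizer of $W$ minimizes $Q$ and consists of $h$ points nearest to its own mean.

Conversely, if $H$ minimizes $Q$, then $H^+$ minimizes $W$ and $u_{H^+}=u_H$. The two criteria therefore have the same minimizers whenever distinct subsets have distinct means, as holds almost surely in the known case. In general we break ties in $Q$ by $W$, so that $H_{\rm LTFS}$ always minimizes $W$.

### 2·2. *The corrected theorem*

Let $M_N$ be the number of outliers in $H_{\rm LTFS}$, let $\Phi$ be the standard normal distribution function, and put

$$
R=1+8\{\tau/(1-2\rho)\}^{1/2},\qquad \nu_N=\sum_{i\in\mathcal O_N}\mathrm{pr}(|Z_i|\le R).
$$

**THEOREM 1.** *Assume Conditions A1 and A3, with $n/N\to\rho<1/2$. Let $H$ be a non-random subset of size $h$ containing $m\ge1$ outliers. Form $H'$ by exchanging them for any $m$ non-random clean indices outside $H$.*

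*(i) In the known case, for every $N$ with $n<N/2$,*

$$
\mathrm{pr}\{W(H')\ge W(H)\}\le\exp\left\{-\frac{b^2m}{16(b+d)}\right\},\qquad b=(1-m/h)\ell .
$$

*(ii) In the estimated case, $\mathrm{pr}\{W(H')<W(H)\}\to1$ as $m,N\to\infty$.*

*(iii) In either case, $\mathrm{pr}(M_N\ge m_N)\to0$ whenever $m_N\to\infty$ and $m_N\ge2\nu_N$. If $(\lambda_k,v_k)$ are the true eigenpairs, then $\nu_N\le n\Phi(R-\ell^{1/2})$.*

The subset $H'$ exists because $N-n\ge h$. Parts (i) and (ii) are the versions of (a) and (b) in which the distances are ordered within the subset, rather than over the whole sample. For large $N$ we have $b\ge b_0=(1/2-\rho)\ell$, so (i) gives the bound $\exp(-Cm)$ with $C=b_0^2/\{16(b_0+d)\}$. This constant involves $\rho$, which the printed statement does not list, but is free of the upper bound $\delta_U$.

Part (iii) replaces (c). Its proof allows $\ell$ to grow with $N$. For instance, suppose that the limits are the true eigenpairs, $n\to\infty$ and $0<\eta<1$. Since $2\Phi(-x)\le\exp(-x^2/2)$ for $x\geq0$, the condition $\ell^{1/2}\ge R+\{2\log(1/\eta)\}^{1/2}$ implies $\mathrm{pr}(M_N\ge\eta n)\to0$. If $\ell^{1/2}\ge R+(2\log n)^{1/2}$, the conclusion of (c) holds for every diverging $m_N$. We have not optimized $R$, and the explicit bound is informative only when $\ell^{1/2}>R$.

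### 2·3. *Outliers that are retained*

Ren et al. (2017) interpret (c) as an upper bound on the number of retained outliers, which amounts to reading "includes $m_N$" as "includes at least $m_N$". The phrase could also mean "includes exactly $m_N$". The next result settles both readings in the known case.

**PROPOSITION 1.** *In the known case, assume Conditions A1 and A3, with $n\to\infty$ and $n/N\to\rho<1/2$. Then $\mathrm{pr}(M_N\ge cn)\to1$ for some $c>0$, and $\max_m\mathrm{pr}(M_N=m)\to0$.*

Under the first reading, (c) thus fails in every such model, whether or not Condition A4 holds: take $m_N=[cn]$. The threshold in Theorem 1(iii) has the correct order in $n$. Under the second reading, (c) is true in the known case without Condition A4, but only because the distribution of $M_N$ is spread over many values. Example 2 shows that this reading also fails for general estimates satisfying Condition A2.

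## 3. COUNTEREXAMPLES

In each example, $v_1,v_2,\ldots$ are orthonormal, $d=1$, $\mu_0=0$, $\hat\lambda_1=\lambda_1=1$ and $n=[\rho N]$ with $0<\rho<1/2$. The errors are $\varepsilon_i=g_iv_1$, with $g_i$ independent standard normal. Conditions A1 and A3 hold throughout.

*Example 1.* Claims (a) and (b) fail for $Q$, even if $H'$ may depend on the data. Take $\mu_i=2v_1$ for the outliers and $\hat v_1=v_1$. Define

$$
F_N(u)=\min_{|J|=h}\Big\{N^{-1}\sum_{i\in J}(Z_i-u)^2\Big\}^{1/2}.
$$

Then $F_N$ is 1-Lipschitz and $Q(H)=NF_N(u_H)^2$. If $\mathbb P_N$ is the empirical distribution of the scores, then

$$
F_N(u)^2=\int_0^\infty\big[h/N-\mathbb P_N\{z:(z-u)^2\le t\}\big]_+\,dt .
$$

For fixed $u$, the integrand vanishes beyond a fixed $t$ with probability tending to one. The Glivenko–Cantelli theorem therefore gives $F_N(u)\to f_\rho(u)$ in probability. Here $f_\rho$ is defined by the same formula, with $1/2$ in place of $h/N$ and $(1-\rho)N(0,1)+\rho N(2,1)$ in place of $\mathbb P_N$.

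At $\rho=1/2$, the mixture density at $1+x$ is proportional to $\exp(-x^2/2)\cosh x$, which is strictly decreasing in $|x|$. An interval centred at 1 then has more mass than one of equal length centred at 0, so $f_{1/2}(1)<f_{1/2}(0)$. By continuity in $\rho$, we can fix $\rho\in(1/4,1/2)$ such that

$$
f_\rho(1)<f_\rho(0)-2(1/2-\rho)^{1/2}. \tag{2}
$$

Let $H$ contain $[h/2]$ outliers, so that $u_H\to1$ in probability. Every clean $H'$ omits $N-n-h$ clean observations. By the Cauchy–Schwarz inequality,

$$
\max_{H'\text{ clean}}|u_{H'}|\le\frac1h\Big|\sum_{i\notin\mathcal O_N}Z_i\Big|+\frac1h\Big\{(N-n-h)\sum_{i\notin\mathcal O_N}Z_i^2\Big\}^{1/2}\le2(1/2-\rho)^{1/2}+o_p(1).
$$

By (2) and the Lipschitz property, with probability tending to one $Q(H)<Q(H')$ for all clean $H'$ simultaneously.

*Example 2.* Under Conditions A1–A4, the optimal subset can contain every outlier almost surely. Let $\mathcal O_N$ be the last $n$ indices and take $\mu_i=av_1+iv_i$ for the outliers. Choose $a>0$ with $(1-2\rho)a^2>2a+1$, so that Condition A4 holds with $\delta_L=\delta_U=a^2$.

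Among clean subsets of size $h-n$, let $K$ minimize the within-subset sum of squares of the $Z_i$, and let $z$ be its mean score. Put

$$
w=\sum_{i\in\mathcal O_N}i^{-1}(z-Z_i)v_i,\qquad \hat v_1=(v_1+w)/\|v_1+w\| .
$$

Since $z^2\le(h-n)^{-1}\sum_{i\notin\mathcal O_N}Z_i^2$, we have $E(z^2)=O(1)$. All outlying indices exceed $N/2$, so $E\|\hat v_1-v_1\|^2\le E\|w\|^2=O(N^{-1})$. Thus Condition A2 holds with $\zeta_N=N$.

Up to a common factor, the estimated score is $Z_i$ for a clean observation and $z$ for every outlier. Hence $K\cup\mathcal O_N$ has the same sum of squares as $K$. A subset of size $h$ that omits an outlier has more than $h-n$ clean members, so its sum of squares is almost surely larger. Therefore $M_N=n$ almost surely, contradicting both readings of (c).

*Example 3.* In Condition A5, $o$ cannot be relaxed to $O$. Take $\mu_i=v_1-N^{1/2}v_2$ for the outliers and let $\hat v_1$ be the unit vector along $v_1+N^{-1/2}v_2$. Condition A2 holds with $\zeta_N=N$. The estimated scores are independent and identically distributed, so the probability in Theorem 1(ii) equals $1/2$.

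*Example 4.* The exponent in Theorem 1(i) must depend on $\rho$. Take $\mu_i=2v_1$ for the outliers, $\hat v_1=v_1$ and $H\supset\mathcal O_N$. If the $h-n$ scores in $H\cap H'$ had mean 1 instead of 0, reflection about 1 would give the event $W(H')>W(H)$ probability $1/2$. The likelihood ratio of that model to the true one has second moment $\exp(h-n)$. By the Cauchy–Schwarz inequality, the true probability is at least $\exp\{-(h-n)\}/4$. A bound $\exp(-Cn)$ therefore requires $C\le(1-2\rho)/(2\rho)$.

## APPENDIX

### *Conditions*

Conditions A1–A4 are those of Ren et al. (2017), with the positivity of $\lambda_d$ and $\delta_L$ made explicit.

*Condition A*1. All mean functions belong to $L^2(\mathcal T)$, where $\mathcal T$ is a compact interval. The errors are independent copies of a centred Gaussian element of this space.

*Condition A*2. For a sequence $\zeta_N$ with $\zeta_N^{-1/2}\log N\to0$, both $E\|\hat v_k-v_k\|^2$ and $E|\hat\lambda_k-\lambda_k|^2$ are $O(\zeta_N^{-1})$ for $k\le d$. The $v_k$ are orthonormal, and the sign of $\hat v_k$ is chosen so that $\langle\hat v_k,v_k\rangle\ge0$.

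*Condition A*3. There are constants $0<\delta_L\le\delta_U<\infty$ such that $\delta_L\le\max_{k\le d}\langle\mu_i-\mu_0,v_k\rangle^2\le\delta_U$ for all $i\in\mathcal O_N$.

*Condition A*4. With $\psi(q)$ the integral over $(0,q)$ of the $\chi^2_d$ quantile function and $q'=\rho q/(\rho q+1/2-\rho)$,

$$
(1-2\rho)\delta_L/\lambda_1>2d(\delta_U/\lambda_d)^{1/2}+\sup_{0<q<1}\{\psi(q')-\psi(q)\}.
$$

*Condition A*5. The outlying means satisfy $\max_{i\in\mathcal O_N}\|\mu_i-\mu_0\|=o(\zeta_N^{1/2})$.

The signs in Condition A2 do not affect $D_i(H)$, and the limits need not be the true eigenpairs. Condition A4 is listed only so that Example 2 can be checked; its supremum is at most $d$. Condition A5 holds whenever the shifts are bounded in $L^2$. It controls their components orthogonal to $v_1,\ldots,v_d$, which Condition A3 leaves unrestricted.

### *Proof of Theorem* 1

We use the classical Helmert transformation (Lancaster, 1965). List $H$ as $i_1,\ldots,i_h$, with its $h-m\ge1$ clean members first, and put

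$$
Y_r=\Big(\frac r{r+1}\Big)^{1/2}\Big(Z_{i_{r+1}}-\frac1r\sum_{j=1}^rZ_{i_j}\Big)\qquad(r=1,\ldots,h-1).
$$

The coefficient vectors form an orthonormal basis of the orthogonal complement of $(1,\ldots,1)$. Hence the $Y_r$ are independent normal vectors with covariance $\Sigma$, and $\sum_r|Y_r|^2$ is the sum of squares of the $Z_i$ $(i\in H)$ about their mean.

List $H'$ with the same first $h-m$ members. The two subsets then share their first $h-m-1$ contrasts. Let $U$ and $U'$ be the sums of the squared norms of their last $m$ contrasts, and define $\hat U$ and $\hat U'$ likewise from the $\hat Z_i$. Then

$$
W(H)-W(H')=\hat U-\hat U'. \tag{3}
$$

All contrasts of $H'$, including the shared ones, have mean zero. Applying the sum-of-squares identity to the $a_i$, of which only $m$ are nonzero in $H$, and then the Cauchy–Schwarz inequality gives

$$
\Lambda=\sum_{r=h-m}^{h-1}|E(Y_r)|^2=\sum_{i\in H}|a_i|^2-\frac1h\Big|\sum_{i\in H}a_i\Big|^2\ge\Big(1-\frac mh\Big)\sum_{i\in H}|a_i|^2\ge bm. \tag{4}
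$$

*Part* (i). Here $\hat U'=U'$ is $\chi^2_{dm}$, and $\hat U=U$ is noncentral $\chi^2_{dm}$ with noncentrality $\Lambda$. For $0<s<1$,

$$
E(e^{sU'/2})=(1-s)^{-dm/2},\qquad E(e^{-sU/2})=(1+s)^{-dm/2}\exp\Big\{-\frac{s\Lambda}{2(1+s)}\Big\}.
$$

The Markov and Cauchy–Schwarz inequalities, which do not require $U$ and $U'$ to be independent, yield

$$
\mathrm{pr}(U'\ge U)\le E\{e^{s(U'-U)/4}\}\le(1-s^2)^{-dm/4}\exp\Big\{-\frac{sbm}{4(1+s)}\Big\}
\le\exp\Big\{\frac{ms}{4(1+s)}\Big(\frac{ds}{1-s}-b\Big)\Big\}.
$$

The last step uses $-\log(1-x)\le x/(1-x)$. Taking $s=b/(b+2d)$ proves (i).

*Part* (ii). Every Gaussian element $\varepsilon$ of a separable Hilbert space satisfies $E\exp(\|\varepsilon\|)<\infty$ (Fernique, 1970), so $\max_i\|\varepsilon_i\|=O_p(\log N)$. Conditions A2 and A5 now give

$$
e_N=\max_i|\hat Z_i-Z_i|\le O_p(\zeta_N^{-1/2})\max_i\|X_i-\mu_0\|=o_p(1). \tag{5}
$$

Estimation changes each contrast by at most $2e_N$. It therefore changes each of $(U/m)^{1/2}$ and $(U'/m)^{1/2}$ by at most $2e_N$.

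By the law of large numbers, $U'/m\to\tau$ in probability. On expanding $U$ about the means of the contrasts, the cross term has variance at most $4\tau\Lambda$, so

$$
U=\Lambda+O_p(\Lambda^{1/2})+m\{\tau+o_p(1)\}.
$$

By (4), $\Lambda\ge b_0m\to\infty$. Thus $U/m\ge\tau+b_0/2$ with probability tending to one, and (ii) follows from (3) and (5).

*Part* (iii). We use a quantitative form of the usual breakdown argument (Rousseeuw & Leroy, 1987). Let $u$ be the mean of the $\hat Z_i$ over $H_{\rm LTFS}$, and put

$$
T^2=\sum_{i\notin\mathcal O_N}|\hat Z_i|^2,\qquad S=T/(N/2-n)^{1/2}.
$$

Comparison with any clean subset gives $W(H_{\rm LTFS})\le T^2$. At least $N/2-n$ members of $H_{\rm LTFS}$ are clean, and the triangle inequality over these members gives

$$
(N/2-n)^{1/2}|u|\le W(H_{\rm LTFS})^{1/2}+T\le2T.
$$

Hence $|u|\le2S$. Fewer than $N/2-n$ clean scores have $|\hat Z_i|>S$, so at least $h$ scores lie within $S$ of the origin, and hence within $3S$ of $u$. The selected points are the $h$ nearest to $u$, so they all satisfy $|\hat Z_i|\le5S$.

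By the law of large numbers and (5), with $e_N=0$ in the known case, $5S+e_N$ converges in probability to $5\{2(1-\rho)\tau/(1-2\rho)\}^{1/2}<R$. Therefore

$$
\mathrm{pr}(|Z_i|\le R\text{ for all }i\in H_{\rm LTFS})\to1. \tag{6}
$$

On this event, $M_N$ is at most the number of outliers with $|Z_i|\le R$. That number has mean $\nu_N$ and variance at most $\nu_N$. For $m_N\ge2\nu_N$, Chebyshev's inequality gives $\mathrm{pr}(M_N\ge m_N)\le o(1)+2/m_N$.

Finally, if $\Sigma=I_d$, projecting $Z_i$ on $a_i/|a_i|$ shows that $\mathrm{pr}(|Z_i|\le R)\le\Phi(R-\ell^{1/2})$ for every outlier. ∎

### *Proof of Proposition* 1

Cover $\{z:|z|\le R\}$ by finitely many balls $B_j$ of radius $1/10$ with centres in that set. Each $Z_i$ falls in a given ball of radius $3/10$ with probability at most $0.6(2\pi)^{-1/2}<1/4$. With probability tending to one, each ball of radius $3/10$ concentric with some $B_j$ therefore contains fewer than $h$ scores.

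On this event and the event in (6), the mean $u$ of the selected scores lies in some $B_j$. All scores in this $B_j$ are within $1/5$ of $u$, and fewer than $h$ scores are that close to $u$. Hence every score in this $B_j$ is selected. No score in the shell $A=\{z:R<|z|<R+1\}$ is selected.

Pair each outlier $i$ with a different clean index $i'$. Condition A3 bounds the $|a_i|$, so there is $c>0$ such that $\mathrm{pr}(Z_i\in B_j,\,Z_{i'}\in A)\ge2c$ for all outliers $i$ and all $j$ and $N$. By Chebyshev's inequality, with probability tending to one there are at least $cn$ such pairs for every $j$. This proves the first assertion.

For the second, we use the standard switching device of conditioning on the unordered pairs $\{Z_i,Z_{i'}\}$ and on all unpaired scores. The minimizer of $W$ is almost surely unique, because the difference between its values at two distinct subsets is a nonzero polynomial in the scores. The conditioning therefore determines the set of selected points.

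The assignments within pairs are conditionally independent, and in a pair $\{x,y\}$ the log odds that $Z_i=x$ are $a_i^{\rm T}(x-y)$. Thus $M_N$ is conditionally a sum of independent Bernoulli variables. With probability tending to one, at least $cn$ pairs lie within $R+1$ of the origin and contain exactly one selected point. Their log odds are uniformly bounded, so the conditional variance $\sigma_N^2$ of $M_N$ tends to infinity in probability.

By the Berry–Esseen theorem (Feller, 1971, § XVI.5), the distribution function of a sum of independent Bernoulli variables with variance $\sigma^2$ is uniformly within $C_0/\sigma$ of a normal distribution function, where $C_0$ is an absolute constant. Each atom then has mass at most $2C_0/\sigma$. Consequently $\max_m\mathrm{pr}(M_N=m)\le E\{\min(1,2C_0/\sigma_N)\}\to0$. ∎
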